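\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\trace}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\vct}[1]{\boldsymbol{#1}}
\newcommand{\va}{\vct{a}}
\newcommand{\vd}{\vct{d}}
\newcommand{\ve}{\vct{e}}
\newcommand{\vf}{\vct{f}}
\newcommand{\vg}{\vct{g}}
\newcommand{\vh}{\vct{h}}
\newcommand{\vp}{\vct{p}}
\newcommand{\vq}{\vct{q}}
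\newcommand{\vs}{\vct{s}}
\newcommand{\vV}{\vct{V}}
\newcommand{\vone}{\vct{1}}
\newcommand{\vtheta}{\vct{\theta}}
\newcommand{\mL}{\vct{L}}
\newcommand{\mM}{\vct{M}}
\newcommand{\mY}{\vct{Y}}
\newcommand{\setC}{\mathcal{C}}
\newcommand{\setK}{\mathcal{K}}
\newcommand{\setM}{\mathcal{M}}
\newcommand{\setN}{\mathcal{N}}
\newcommand{\setS}{\mathcal{S}}
\allowdisplaybreaks

\title{\LARGE \bf Bounds Independent of $k$ for Fractional $N-k$ Contingencies\\ in the DC Power Flow Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under independent line outages, the expected admittance matrix describes a network whose lines are partly derated. This paper asks whether an $N-k$ analysis, which examines only complete outages, controls such a network when the deratings add up to at most $k$. For the DC model with positive line weights and fixed injections, it does, up to a factor that is bounded independently of $k$ and of the size and topology of the network. If no contingency causes islanding, the largest angle difference across a line, open or closed, grows by a factor below $2$. The largest line loading grows by a factor of at most $1+CQ$. Here $C$ is a universal constant and $Q$ measures the mismatch between line ratings and line weights; $Q=1$ for a common thermal limit, a common angle limit, or both. For every $k$, examples show that a factor $1+Q/50$ is needed. The bounds extend to the linear coupled power flow model when all lines have the same R/X ratio, and no such bounds exist once two ratios are allowed.
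\end{abstract}

\section{Introduction}
\label{sec:intro}
An $N-k$ \emph{contingency analysis} checks that a power network respects its limits after the loss of any $k$ or fewer lines. Each line in such a study is either fully in service or fully out. Several models of uncertainty lead instead to networks in which many lines each lose a part of their admittance.

One example is the random admittance matrix $\mY$ of Talkington \emph{et al.}~\cite{source}. They close each line independently with a given probability and bound $\|\mY-\E\mY\|$. The center $\E\mY$ of their estimates is in general the admittance matrix of no contingency, since each line appears in it scaled by its probability of being closed. Their concluding section also proposes verifying flow limits over the whole simplex of $N-1$ switching vectors. This raises a question: \emph{if the vertices of that simplex, or of its $N-k$ analogue, are secure, how insecure can a point inside it be?} Power flows are not convex in the admittances, so the worst point need not be a vertex.

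\paragraph{Proposed Approach}
Take a connected network with $n$ buses and $m$ lines, where parallel lines are allowed. Line $l=(i,j)$ has weight $w_l>0$ and incidence vector $\va_l=\ve_i-\ve_j$. One bus is the reference: its angle is zero, it balances the injections, and its coordinate is deleted from all vectors. For a \emph{switching vector} $\vs\in[0,1]^m$ and injections $\vp$, the angles and flows are
\begin{equation}
\label{eq:model}
\begin{gathered}
\vtheta(\vs):=\mL(\vs)^{-1}\vp,\qquad f_l(\vs):=w_ls_l\,\va_l^\top\vtheta(\vs),\\
\text{where}\quad \mL(\vs):=\sum_{l}w_ls_l\,\va_l\va_l^\top .
\end{gathered}
\end{equation}
For an integer $k\ge1$, the \emph{fractional contingencies} form the polytope
\[
\setS_k:=\Big\{\vs\in[0,1]^m:\ \sum_l(1-s_l)\le k\Big\}.
\]
Its vertices are the usual $N-k$ contingencies. Its points are the mean networks of all independent outage models with at most $k$ expected outages. We bound the \emph{gap}, that is, the ratio of the worst case over $\setS_k$ to the worst case over its vertices.

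The same polytope is the threat model of Donti \emph{et al.}~\cite{donti} for security-constrained AC dispatch, and Bienstock and Verma~\cite{bienstock} study a related continuous attack model. We know of no earlier bound on the gap that is uniform in $k$ and in the network. With equal ratings, superposition of distribution factors gives the factor $1+k$. Vertex theorems from circuit tolerance analysis~\cite{brayton} concern a box of parameters, which here would mean all $2^m$ outage sets. The rounding theorem of~\cite{switching} compares the energies of a fractional network and a sampled one; its error depends on $n$ and on the algebraic connectivity, and it does not treat line limits. Recent screening bounds for double outages~\cite{thacker} use network-dependent couplings between the outaged lines.

We start from the known fact that the determinant and adjugate of a sum of independent rank-one matrices commute with expectation; see~\cite{derezinski}. This writes the flows of the mean network as an average over outage sets of \emph{all} sizes. The work lies in discarding the sets with more than $k$ lines. They can carry almost half of the probability and can exceed the budget by about $\sqrt{k}$ lines.

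\paragraph{Contributions}
All results concern line outages with fixed injections.
\begin{enumerate}
\item \textit{Angles of the mean network:} Suppose that a list of non-islanding contingencies is closed under subsets and has probability $\alpha$. The largest angle difference across a line of the mean network is then at most $1/\alpha$ times the largest one on the list, open lines included. This factor is sharp for general lists. For the $N-k$ list it is below $2$.
\item \textit{Flows of the mean network:} The gap for line loadings is at most $1+CQ$, where $C$ is universal and $Q$ is the \emph{rating distortion} of Definition~\ref{def:Q}. For fixed $Q$, the bound at a point $\vs$ tends to $1$ as the variance of the number of outages tends to zero, and also as it tends to infinity.
\item \textit{Matching examples:} For every $k$ and $Q$ the worst gap is at least $1+Q/50$, so it equals $1+\Theta(Q)$. With two distinct R/X ratios, the gap is unbounded even for $k=1$.
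\end{enumerate}

Section~\ref{sec:angles} treats angles and Section~\ref{sec:flows} treats flows. Section~\ref{sec:ac} derives a solvability certificate for the nonlinear AC equations under a common R/X ratio. Section~\ref{sec:sharp} gives the lower bounds, and Section~\ref{sec:conclusions} lists what remains open.

\section{Bounding Angle Differences in the Mean Network}
\label{sec:angles}
Write $\tau(\vs):=\det\mL(\vs)$. This is positive exactly when the lines with $s_l>0$ connect all buses. For a set $O$ of lines, square brackets denote evaluation at the switching vector that is $0$ on $O$ and $1$ elsewhere, as in $\tau[O]$, $\vtheta[O]$ and $\vf[O]$. We call $O$ \emph{islanding} if $\tau[O]=0$.

\begin{assumption}
\label{assum:model}
The weights $w_l$ are positive, and the injection vector $\vp\in\C^{n-1}$ is the same in every scenario.
\end{assumption}

Real injections give the DC model. Complex injections cover the linear coupled power flow (LCPF) model of~\cite{source} when all lines have the same R/X ratio. Indeed, that model reads $\vp-\jj\vq=\mY(\vct{\epsilon}+\jj\vtheta)$, and admittances $y_l=\ee^{-\jj\varphi}w_l$ give $\mY=\ee^{-\jj\varphi}\mL$. Our bounds then apply to the moduli of the complex voltage differences and flows.

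\begin{definition}[Outage model and contingency lists]
\label{def:outage}
Given $\vs\in[0,1]^m$, put $t_l:=1-s_l$. Inside probabilities and expectations, $O$ is the random set that contains each line $l$ independently with probability $t_l$, and $X:=|O|$. The \emph{outage variance} is
\[
v:=\operatorname{var}X=\sum_l s_lt_l .
\]
A \emph{contingency list} is a nonempty family $\setC$ of sets of lines that is closed under taking subsets.
\end{definition}

Thus $\mL(\vs)=\E\,\mL[O]$, and $v\le\E X\le k$ on $\setS_k$. In terms of the contingency factors $c_l$ of~\cite{source}, $v=\sum_l c_l/(2|y_l|^2)$.

\subsection{An illustrative example: A flow that no single outage reveals}
\label{sec:example}
Take buses $0,\dots,4$, the six unit-weight lines
\[
(0,1),\ (0,2),\ (1,3),\ (2,3),\ (1,4),\ (2,4),
\]
and a line $e=(3,4)$ of weight $x$. Inject $\vp^0:=\ve_0-\frac12(\ve_1+\ve_2)$.

If both lines at bus $0$ are closed, buses $1,\dots,4$ all have the same angle. If one of these two lines is the only outage, then $\theta_3=\theta_4$ by symmetry. Hence $e$ carries no flow in any $N-1$ contingency.

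Now halve the weights of $(0,1)$ and $(1,3)$, which gives a point $\vs^\circ\in\setS_1$. With $e$ removed, one finds $\theta_2-\theta_1=1/7$ and $\theta_3-\theta_4=1/42$, and the effective resistance between buses $3$ and $4$ is $25/21$. By Th\'evenin's theorem,
\begin{equation}
\label{eq:example}
f_e(\vs^\circ)=\frac{x}{42+50x}>0 .
\end{equation}
A line therefore cannot be controlled by its own contingency flows. A valid bound has to use the security of the other lines as well.

\subsection{General contingency lists}
Let $\setM$ be a set of monitored pairs of buses that includes the pair of endpoints of every line, and put
\[
\|\vtheta\|_{\setM}:=\max_{(i,j)\in\setM}|\theta_i-\theta_j| .
\]
A pair remains monitored when its line is open, as it does under a limit on reclosing angles. Define
\[
\kappa_k:=\Big(\ee^{-k}\sum_{i=0}^k\frac{k^i}{i!}\Big)^{-1}.
\]
Then $\kappa_1=\ee/2<1.36$, $\kappa_2<1.48$, and $\kappa_k<2$ for all $k$~\cite{teicher}.

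\begin{theorem}[Angles under fractional contingencies]
\label{thm:angles}
Let Assumption~\ref{assum:model} hold and let $\vs\in[0,1]^m$. Let $\setC$ be a contingency list with no islanding member and with $\Pr(O\in\setC)>0$. Then $\tau(\vs)>0$ and
\begin{equation}
\label{eq:angles}
\|\vtheta(\vs)\|_{\setM}\le\frac{1}{\Pr(O\in\setC)}\,\max_{O'\in\setC}\|\vtheta[O']\|_{\setM}.
\end{equation}
In particular, if no set of at most $k$ lines is islanding, then
\begin{equation}
\label{eq:angles_k}
\max_{\vs\in\setS_k}\|\vtheta(\vs)\|_{\setM}\le\kappa_k\max_{|O|\le k}\|\vtheta[O]\|_{\setM}.
\end{equation}
\end{theorem}
Appendix~\ref{apdx:angles} contains the proof.

\begin{remark}
A network with one line and $\setC=\{\emptyset\}$ gives equality in~\eqref{eq:angles} for every value of the probability. The theorem assumes nothing about outages off the list, which may well island the network.
\end{remark}

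\section{Line Flows: Rating Distortion and Bounds}
\label{sec:flows}
We now give each line a rating $u_l>0$ and measure loading by
\[
\|\vf\|_u:=\max_l|f_l|/u_l .
\]
Islanding contingencies are allowed to exist in this section and are simply left out of the study. Let $\setK_k$ be the convex hull of the vectors $\vf[O]$ over all non-islanding $O$ with $|O|\le k$. Let $\Phi_k$ be the largest loading among these vectors.

\begin{definition}[Rating distortion]
\label{def:Q}
The \emph{rating distortion} of a network is
\[
Q:=\max_{l,e}\ \frac{u_l}{u_e}\min\Big\{1,\frac{w_e}{w_l}\Big\}\ \ge 1,
\]
where the maximum is over ordered pairs of lines, including $l=e$.
\end{definition}

We have $Q=1$ whenever $u_l=\psi(w_l)$ with $\psi(w)$ nondecreasing and $\psi(w)/w$ nonincreasing. Examples are a common thermal limit $u_l=\bar f$, a common angle limit $u_l=\bar\theta w_l$, and the minimum of the two. The last has the shape of the St.~Clair loadability curve~\cite{stclair}, on which short lines are limited thermally and long lines by their angle. The weights themselves may vary over any range.

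\begin{theorem}[Flows under fractional contingencies]
\label{thm:flows}
There are universal constants $C_0$ and $C$ with the following property. Let Assumption~\ref{assum:model} hold, and let $\vs\in\setS_k$ have $\tau(\vs)>0$ and outage variance $v$. Then
\begin{equation}
\label{eq:hull}
\min_{\vg\in\setK_k}\|\vf(\vs)-\vg\|_u\le Q\,\varepsilon(v)\,\Phi_k ,
\end{equation}
where $\varepsilon(0):=0$ and
\[
\varepsilon(v):=\min\big\{3\sqrt v,\ C_0\,v^{-1/4}\log^3(2+v)\big\}.
\]
Since $\varepsilon$ is bounded, it follows that
\begin{equation}
\label{eq:gap}
\|\vf(\vs)\|_u\le(1+CQ)\,\Phi_k .
\end{equation}
We also have the explicit bound
\begin{equation}
\label{eq:explicit}
\|\vf(\vs)\|_u\le Q\big(\kappa_k+\tfrac12\sqrt v\big)\Phi_k .
\end{equation}
\end{theorem}
Appendix~\ref{apdx:flows} contains the proof. Inequality~\eqref{eq:hull} also gives information line by line: the loading of each line exceeds its own worst $N-k$ loading by at most $Q\varepsilon(v)\Phi_k$.

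The main point is the decay of $\varepsilon(v)$, since the argument for angles only gives an error of order $\sqrt v$ here. The proof separates two cases. If the derated lines have large leverage, then outage sets above the budget leave few spanning trees and have little weight in the average. If they have small leverage, we restore them slightly along a path $\vs(\zeta)$, until exceeding the budget becomes unlikely. We show that $\vf(\vs(\zeta))$ is analytic and polynomially bounded on a complex disk much larger than this step. The estimate can then be extrapolated back to $\zeta=0$.

\begin{remark}
We have not computed $C$, and the value produced by the proof is large. For the budgets used in practice one should use~\eqref{eq:explicit}. With $Q=1$ it gives the factors $1.86$, $2.19$ and $2.42$ for $k=1,2,3$.
\end{remark}

\section{Application: AC Solvability and Linearization Error over the Polytope}
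\label{sec:ac}
Theorem~\ref{thm:angles} also has a consequence for the nonlinear equations. Suppose that $y_l=\ee^{-\jj\varphi}w_l$, that there are no shunts, and that the reference bus is held at voltage $1$. Every other bus $i$ draws a constant complex power $d_i$. The AC power flow equations are then
\begin{equation}
\label{eq:ac}
\vV=\vone-\ee^{\jj\varphi}\mL(\vs)^{-1}\,\overline{\vd\oslash\vV},
\end{equation}
where $\oslash$ is entrywise division. Their flat start linearization has the solution $\vV^{\sf lin}:=\vone-\ee^{\jj\varphi}\mL(\vs)^{-1}\overline{\vd}$.

\begin{proposition}
\label{prop:ac}
In this setting, let every nonzero $d_i$ have argument within $\gamma$ of a common value $\gamma_0$. Suppose that every set of at most $k$ lines is non-islanding and admits a solution of~\eqref{eq:ac} with $\|\vV-\vone\|_\infty\le r_0<1$. Suppose also that $\gamma+\arcsin r_0<\pi/2$ and
\[
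\chi:=\frac{\kappa_k\,r_0(1+r_0)}{\cos(\gamma+\arcsin r_0)}<\frac14 .
\]
Put $r_1:=\frac12(1-\sqrt{1-4\chi})$. Then, for every $\vs\in\setS_k$, equation~\eqref{eq:ac} has exactly one solution with $\|\vV-\vone\|_\infty\le r_1$, and this solution satisfies $\|\vV-\vV^{\sf lin}\|_\infty\le r_1^2$.
\end{proposition}

\begin{proof}
Let $\vV$ be the given solution for a contingency $O$. Since $|\arg V_i|\le\arcsin r_0$,
\[
\Re\big(\ee^{\jj\gamma_0}\,\overline{d_i/V_i}\big)\ge|d_i|\,\frac{\cos(\gamma+\arcsin r_0)}{1+r_0}.
\]
The matrix $\mL[O]^{-1}$ has nonnegative entries, so~\eqref{eq:ac} gives $\|\mL[O]^{-1}|\vd|\|_\infty\le\chi/\kappa_k$.

Apply~\eqref{eq:angles_k} with $\vp=|\vd|$ and all pairs monitored. The angles are nonnegative and vanish at the reference, so $\|\cdot\|_\setM$ agrees with $\|\cdot\|_\infty$ on them. Hence $\|\mL(\vs)^{-1}|\vd|\|_\infty\le\chi$ on $\setS_k$.

We finish with the fixed point argument of~\cite{bolognani,wang}. As $\chi=r_1(1-r_1)$, the right side of~\eqref{eq:ac} maps the ball $\|\vV-\vone\|_\infty\le r_1$ to itself. Its Lipschitz constant there is at most $\chi/(1-r_1)^2<1$, so it has a unique fixed point in the ball. Finally, $|1/V_i-1|\le r_1/(1-r_1)$, and so the linearization error is at most $\chi r_1/(1-r_1)=r_1^2$.
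\end{proof}

For example, let all loads have lagging power factor at least $0.8$, and suppose that the voltage phasors stay within $0.05$ per-unit of the reference in every contingency. Then a solution within $0.084$ per-unit exists throughout the polytope when $k=1$, and one within $0.13$ per-unit exists for any $k$.

\section{Sharpness on Explicit Networks}
\label{sec:sharp}
\subsection{Lower bounds}
The example of Section~\ref{sec:example} shows that the dependence on $Q$ in Theorem~\ref{thm:flows} has the right order.

\begin{proposition}[Rating distortion determines the worst gap]
\label{prop:lower}
Consider the gap for line loadings in the DC model.
\begin{enumerate}
\item[(a)] For every $k\ge1$ and $Q\ge1$, its supremum over networks with rating distortion $Q$ is at least $1+Q/50$.
\item[(b)] Fix a rule $\psi:(0,\infty)\to(0,\infty)$. The gap is bounded over all $k$ and all networks with $u_l=\psi(w_l)$ if and only if
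\[
Q_\psi:=\sup_{x,y>0}\frac{\psi(y)}{\psi(xy)}\min\{1,x\}<\infty .
\]
\end{enumerate}
\end{proposition}

The hypothesis of a common R/X ratio cannot be dropped either, however close the ratios are.

\begin{proposition}[Two R/X ratios]
\label{prop:complex}
Fix distinct $\varphi_1,\varphi_2\in[0,\pi/2]$. Consider the LCPF model on networks with no islanding single outage, in which each admittance has argument $-\varphi_1$ or $-\varphi_2$. For $k=1$, the gap is unbounded over these networks. This holds both for voltage differences with all pairs monitored and for line loadings with equal ratings.
\end{proposition}
Both propositions are proved in Appendix~\ref{apdx:lower}.

\subsection{Discussion}
Proposition~\ref{prop:lower}(a) with $Q=1$ shows that a secure network can be overloaded at a fractional contingency even if all ratings are equal. Theorem~\ref{thm:flows} shows that such overloads cannot build up without bound as the budget grows.

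These results complement the spectral estimates of~\cite{source}. A perturbation argument based on $\|\mY-\E\mY\|$ needs that norm to be small compared with the least singular value of the grounded mean matrix. This fails whenever the sampled network is islanded. Our comparison does not need $\mY$ to concentrate, but it does use the security of every contingency on the list.

The networks in Proposition~\ref{prop:complex} have admittances spread over many orders of magnitude. They rule out a universal constant, and they leave open the size of the gap on realistic lossy grids.

\section{Conclusions}
\label{sec:conclusions}
In the DC model with fixed injections, an $N-k$ study controls every connected mean network with at most $k$ expected outages. The worst loss for line loadings is a factor $1+\Theta(Q)$, uniformly in $k$ and in the topology. For angle differences it is below $2$ when no contingency causes islanding.

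\subsection{Applications and Future Work}
\subsubsection{Continuous threat models}
Consider the DC injections that are secure at all connected points of $\setS_k$. By~\eqref{eq:gap} and linearity in $\vp$, this set contains the $N-k$ secure set scaled by $1/(1+CQ)$. This bounds the conservatism of the relaxation of~\cite{donti} when it is applied to line outages in the DC model without redispatch.

\subsubsection{Constants and general lists}
We do not know the best constants in~\eqref{eq:angles_k} and~\eqref{eq:gap}, even for $k=1$, or the best decay rate in~\eqref{eq:hull}. It is also open whether flows obey a bound for general contingency lists that depends only on $Q$ and $\Pr(O\in\setC)$.

\section*{AI Usage Disclosure}
An AI model developed and wrote this paper. No numerical simulations were run.

\appendix

\subsection{Spanning forest identities}
\label{apdx:forests}
Here $\vs$ may be complex, and $|\vs|$ is its entrywise modulus. For a set $F$ of lines, put $\omega_{\vs}(F):=\prod_{l\in F}w_ls_l$. The all-minors matrix-tree theorem~\cite{chaiken} states that
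\begin{equation}
\label{eq:forest}
\tau(\vs)=\sum_T\omega_{\vs}(T),\quad
\adj\mL(\vs)=\sum_F\omega_{\vs}(F)\,\vone_F\vone_F^\top .
\end{equation}
Here $T$ runs over spanning trees and $F$ over spanning forests with two components. The vector $\vone_F$ indicates the component that does not contain the reference. Note that $\va_l^\top\vone_F=\pm1$ if $F\cup\{l\}$ is a spanning tree, and $\va_l^\top\vone_F=0$ otherwise. Define the polynomials
\begin{align*}
\hat\vtheta&:=(\adj\mL)\vp, & \rho_l&:=\va_l^\top(\adj\mL)\va_l,\\
\hat f_e&:=w_es_e\va_e^\top\hat\vtheta, & H_{el}&:=w_es_e\va_e^\top(\adj\mL)\va_l .
\end{align*}
Then $\partial\tau/\partial s_l=w_l\rho_l$. Where $\tau\neq0$, we have $\hat\vtheta=\tau\vtheta$ and $\hat\vf=\tau\vf$.

\begin{lemma}
\label{lem:forest}
The following statements hold.
\begin{enumerate}
\item[(i)] For $\vs\in[0,1]^m$, the values of $\tau$, $\hat\vtheta$ and $\hat\vf$ at $\vs$ are $\E\tau[O]$, $\E\hat\vtheta[O]$ and $\E\hat\vf[O]$. The polynomial $\hat f_l$ is $s_l$ times a polynomial in the other variables. If $O$ is islanding, then $\hat\vf[O]=\vct{0}$.
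\item[(ii)] If $O'\subseteq O$, then
\[
\tau[O]+\sum_{l\in O\setminus O'}w_l\rho_l[O]\le\tau[O'] .
\]
\item[(iii)] Let $\tau(\vs)\ne0$, let $\vs'\in\C^m$, and put $\sigma_l:=w_l(s_l-s_l')\va_l^\top\vtheta(\vs)$. Then
\begin{align*}
\hat\vtheta(\vs')&=\tau(\vs')\vtheta(\vs)+\sum_l\sigma_l\adj\mL(\vs')\va_l,\\
\hat f_e(\vs')&=\tau(\vs')w_es_e'\va_e^\top\vtheta(\vs)+\sum_l\sigma_lH_{el}(\vs').
\end{align*}
\item[(iv)] We have $\|\adj\mL(\vs)\va_l\|_\setM\le\rho_l(|\vs|)$. If $Q=1$ and $|s_e|\le1$, then
\[
\frac{u_l}{u_e}|H_{el}(\vs)|\le\max\big\{\tau(|\vs|),\,w_l\rho_l(|\vs|)\big\}.
\]
\item[(v)] Let $\vs,\vs'$ be nonnegative with $\tau(\vs)>0$, and put $R_l:=\va_l^\top\mL(\vs)^{-1}\va_l$. Then
\[
\tau(\vs')\le\tau(\vs)\exp\Big(\sum_lw_lR_l(s_l'-s_l)\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By~\eqref{eq:forest}, $\tau$ and $\hat\vtheta$ are affine in each variable. Also, $\hat f_l$ is a linear combination of the monomials $\omega_{\vs}(T)$ over spanning trees $T\ni l$. All the claims follow from this and independence.

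(ii) The right side is the weight of the spanning trees that avoid $O'$. The left side counts only those with at most one line in $O\setminus O'$.

(iii) Multiply $\vp=\mL(\vs')\vtheta(\vs)+\sum_l\sigma_l\va_l$ by $\adj\mL(\vs')$.

(iv) The first claim follows from~\eqref{eq:forest} and $\|\vone_F\|_\setM\le1$. It gives $|H_{el}(\vs)|\le w_e\rho_l(|\vs|)$. By symmetry of the adjugate, it also gives $|H_{el}(\vs)|\le w_e|s_e|\rho_e(|\vs|)\le\tau(|\vs|)$. Now use $u_l/u_e\le\max\{1,w_l/w_e\}$.

(v) Apply $\det\mM\le\exp\trace(\mM-\mathbf I)$ to the positive semidefinite matrix $\mM=\mL(\vs)^{-1/2}\mL(\vs')\mL(\vs)^{-1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:angles}}
\label{apdx:angles}
We use Harris's inequality~\cite{harris}: under a product measure, two decreasing functions of $O$ have nonnegative covariance. Hence a decreasing function and an increasing function have nonpositive covariance.

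For any contingency list $\setC$, with or without islanding members, define
\[
\tau^*[O]:=\min\{\tau[O']:\ O'\subseteq O,\ O'\in\setC\}.
\]
This function is decreasing in $O$. As $\tau[\cdot]$ is decreasing, $\tau^*\ge\tau$, with equality on $\setC$. The indicator of $\setC$ is decreasing too, so
\begin{equation}
\label{eq:harris}
\Pr(O\in\setC)\,\E\tau^*[O]\le\E\big(\tau[O]\,1_{O\in\setC}\big)\le\tau(\vs).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:angles}]
The middle term of~\eqref{eq:harris} is positive, so $\tau(\vs)>0$. Let $\Psi$ be the maximum in~\eqref{eq:angles}. Take any set $O$, islanding or not, and let $O'$ attain the minimum that defines $\tau^*[O]$. Parts (iii), (iv) and (ii) of Lemma~\ref{lem:forest} give
\begin{align*}
\|\hat\vtheta[O]\|_\setM
&\le\|\vtheta[O']\|_\setM\Big(\tau[O]+\sum_{l\in O\setminus O'}w_l\rho_l[O]\Big)\\
&\le\Psi\,\tau^*[O].
\end{align*}
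The first step uses that every line is monitored. By part (i),
\[
\tau(\vs)\|\vtheta(\vs)\|_\setM\le\E\|\hat\vtheta[O]\|_\setM\le\Psi\,\E\tau^*[O],
\]
and~\eqref{eq:harris} yields~\eqref{eq:angles}.

For~\eqref{eq:angles_k} we use Hoeffding's theorem~\cite[Thm.~4]{hoeffding}. It states that, among sums $X$ of a given number of independent Bernoulli variables with a given mean at most $k$, the binomial law minimizes $\Pr(X\le k)$. Append variables that are identically zero and pass to the Poisson limit. Since $\Pr(\mathrm{Poisson}(\lambda)\le k)$ decreases in $\lambda$, we obtain
\begin{equation}
\label{eq:median}
\Pr(X\le k)\ge1/\kappa_k>1/2\qquad(\vs\in\setS_k).
\end{equation}
Now apply~\eqref{eq:angles} with $\setC=\{O:|O|\le k\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:flows}}
\label{apdx:flows}
\begin{proof}
\emph{Step 1: Reduction to $Q=1$.}
Put
\[
\tilde u_l:=\min_e\,u_e\max\{1,w_l/w_e\}.
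\]
Then $u_l/Q\le\tilde u_l\le u_l$. The ratings $\tilde u$ have distortion $1$, because $\max\{1,xy\}\le\max\{1,x\}\max\{1,y\}$. Since $\|\cdot\|_u\le\|\cdot\|_{\tilde u}\le Q\|\cdot\|_u$, it suffices to prove~\eqref{eq:hull} and~\eqref{eq:explicit} for $Q=1$.

If $\Phi_k=0$, then $\vp=\vct{0}$ and there is nothing to prove. We therefore scale $\vp$ so that $\Phi_k=1$. Write $\dist$ for the distance in $\|\cdot\|_u$, and let $\tau^*$ refer to the list $\{O:|O|\le k\}$.

\emph{Step 2: Bounds of order $\sqrt v$.}
We claim that, for every $O$,
\begin{equation}
\label{eq:pointwise}
\|\hat\vf[O]\|_u\le\tau^*[O]+(|O|-k)_+\,\tau[O].
\end{equation}
This is clear if $O$ is islanding or $|O|\le k$. Otherwise, choose $O'\subset O$ with $|O'|=k$ and $\tau[O']=\tau^*[O]$. The set $O'$ is non-islanding. For $e\in O$ we have $\hat f_e[O]=0$. For $e\notin O$, Lemma~\ref{lem:forest}(iii) gives
\[
\hat f_e[O]=\tau[O]f_e[O']+\sum_{l\in O\setminus O'}f_l[O']H_{el}[O].
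\]
By part (iv),
\[
\frac{|\hat f_e[O]|}{u_e}\le\tau[O]+\sum_{l\in O\setminus O'}\big(\tau[O]+w_l\rho_l[O]\big),
\]
and part (ii) proves the claim.

Next, $\E(X-k)_+\le\frac12\E|X-\E X|\le\frac12\sqrt v$. Take expectations in~\eqref{eq:pointwise}. Bound the first term by~\eqref{eq:harris} and~\eqref{eq:median}, and the second by Harris's inequality. This proves~\eqref{eq:explicit}.

By Lemma~\ref{lem:forest}(i), the vector
\[
\vg:=\frac{1}{\tau(\vs)}\E\big(\hat\vf[O]1_{X\le k}+\tau[O]\vf[\emptyset]1_{X>k}\big)
\]
lies in $\setK_k$. When $X>k$, inequality~\eqref{eq:pointwise} and $\tau\le\tau^*$ give
\[
\|\hat\vf[O]-\tau[O]\vf[\emptyset]\|_u\le3(X-k)\tau^*[O].
\]
Therefore
\begin{align}
\dist(\vf(\vs),\setK_k)&\le\frac{3}{\tau(\vs)}\E\big(\tau^*[O](X-k)_+\big)\label{eq:dist1}\\
&\le6\,\E(X-k)_+\le3\sqrt v,\label{eq:dist2}
\end{align}
where the second line uses Harris's inequality and $\E\tau^*[O]\le2\tau(\vs)$.

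\emph{Step 3: Setup for large $v$.}
By~\eqref{eq:dist2}, and after enlarging $C_0$, we may assume that $v$ exceeds any fixed universal constant. Set
\[
\delta:=8\sqrt{\frac{\log v}{v}},\qquad r:=\frac{1}{\sqrt{4v\delta}} .
\]
Then $\delta/r=O(v^{-1/4}\log^{3/4}v)$. So we may assume that $\delta\le r/4$ and $r\le1/2$, and in particular $\delta\le1/8$. With $R_l$ as in Lemma~\ref{lem:forest}(v), define the leverages and their weighted sum by
\[
\pi_l:=w_ls_lR_l,\qquad\mu:=\sum_lt_l\pi_l .
\]

Let $\Gamma(z):=\E z^X=\prod_l(s_l+t_lz)$. For $z=1+\eta$ with $\eta>0$,
\begin{equation}
\label{eq:mgf}
\begin{gathered}
(X-k)_+\le z^{X-k}/\eta,\qquad z^{-\E X}\le\Gamma(1/z),\\
\Gamma(z)\Gamma(1/z)=\prod_l\Big(1+\frac{s_lt_l\eta^2}{z}\Big)\le\ee^{v\eta^2/z}.
\end{gathered}
\end{equation}
The first line follows from Bernoulli's and Jensen's inequalities.

\emph{Step 4: The case $\mu\ge4v\delta$.}
Take $z=1+\delta$. Let $\Pr'$ be the law with density $z^X/\Gamma(z)$. It is the outage model of the vector $s_l':=s_l/(1+\delta t_l)$. By~\eqref{eq:median} and the Cauchy--Schwarz inequality,
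\[
\tfrac14\le\E(z^X1_{X\le k})\,\E z^{-X}={\Pr}'(X\le k)\,\Gamma(z)\Gamma(1/z).
\]
Applying~\eqref{eq:harris} at $\vs'$, we get
\[
\E(\tau^*[O]z^X)\le\frac{\Gamma(z)\tau(\vs')}{{\Pr}'(X\le k)}\le4\,\Gamma(z)^2\,\Gamma(1/z)\,\tau(\vs').
\]
Lemma~\ref{lem:forest}(v) gives $\tau(\vs')\le\tau(\vs)\ee^{-\delta\mu/z}$. Insert these bounds in~\eqref{eq:dist1}, and use~\eqref{eq:mgf} and $z^{-k}\le z^{-\E X}$. This yields
\begin{align*}
\dist(\vf(\vs),\setK_k)&\le\frac{12}{\delta}\exp\Big(\frac{2v\delta^2-\delta\mu}{z}\Big)\\
&\le\frac{12}{\delta}\ee^{-v\delta^2}\le\frac1v ,
\end{align*}
which settles this case.

\emph{Step 5: A path of restorations.}
From now on let $\mu<4v\delta$, so that $\mu\le v/2$ and $r^2\mu\le1$. Put $U:=\{l:w_lR_l\le1\}$. Lines outside $U$ have $s_l\le\pi_l$, and hence
\[
\sum_{l\in U}s_lt_l\ge v-\mu\ge v/2 .
\]
Let $b_l:=t_l$ for $l\in U$ and $b_l:=0$ otherwise. For $\zeta\in\C$, define
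\[
s_l(\zeta):=s_l(1+\zeta b_l).
\]
If $|\zeta|\le1$, then $|s_l(\zeta)|\le(1-t_l)(1+t_l)\le1$.

For real $\zeta\in[\delta,1]$ we have $\vs(\zeta)\ge\vs$ entrywise, so $\vs(\zeta)$ is a connected point of $\setS_k$. In its outage model, $X$ has mean at most $k-\delta v/2$ and variance at most $2v$. Apply~\eqref{eq:mgf} to this model with $\eta=\delta/8$, and use $\log z\ge\eta/z$. We get
\begin{align*}
\E_\zeta(X-k)_+&\le\frac1\eta\exp\Big(\frac{2v\eta^2-\delta v\eta/2}{z}\Big)\\
&\le\frac8\delta\,\ee^{-v\delta^2/64}\le v^{-1/2}.
\end{align*}
By~\eqref{eq:dist2},
\begin{equation}
\label{eq:real}
\dist(\vf(\vs(\zeta)),\setK_k)\le6v^{-1/2}\qquad(\delta\le\zeta\le1).
\end{equation}

\emph{Step 6: A bound on the disk $|\zeta|\le r$.}
Consider the real symmetric matrix
\[
\mM:=\mL(\vs)^{-1/2}\Big(\sum_lb_lw_ls_l\va_l\va_l^\top\Big)\mL(\vs)^{-1/2}.
\]
Its eigenvalues $\lambda_i$ lie in $[0,1]$ and sum to $\mu_U:=\sum_lb_l\pi_l\le\mu$. We have $\tau(\vs(\zeta))=\tau(\vs)\prod_i(1+\zeta\lambda_i)$. Since $\log|1+x|\ge\Re x-|x|^2$ for $|x|\le1/2$,
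\[
|\tau(\vs(\zeta))|\ge\tau(\vs)\exp(\mu_U\Re\zeta-r^2\mu_U)>0 .
\]
Thus $\vf(\vs(\zeta))$ is analytic in a neighborhood of the disk.

In the other direction, Lemma~\ref{lem:forest}(v) and the inequality $|1+x|\le1+\Re x+|x|^2/2$ give
\[
\tau(|\vs(\zeta)|)\le\tau(\vs)\exp(\mu_U\Re\zeta+r^2\mu_U/2).
\]
The first-order terms cancel in the ratio, and so
\[
\tau(|\vs(\zeta)|)\le\ee^{3/2}|\tau(\vs(\zeta))|\le5|\tau(\vs(\zeta))| .
\]
Moreover, $\mL(|\vs(\zeta)|)\succeq\mL(\vs)/2$. For $l\in U$ this implies
\[
w_l\rho_l(|\vs(\zeta)|)\le2w_lR_l\,\tau(|\vs(\zeta)|)\le2\tau(|\vs(\zeta)|).
\]
Lemma~\ref{lem:forest}(iv) now shows that, for $l\in U$ and all $e$,
\begin{equation}
\label{eq:H}
\frac{u_l}{u_e}|H_{el}(\vs(\zeta))|\le10\,|\tau(\vs(\zeta))| .
\end{equation}

We also need a bound on the flows of heavily derated lines in $U$. For $l\in U$, let $\vs^{(l)}$ be $\vs$ with its $l$-th entry replaced by $1$. This point lies in $\setS_k$ and has outage variance at most $v$. For $v\ge16$, inequality~\eqref{eq:explicit} bounds both $\|\vf(\vs)\|_u$ and $\|\vf(\vs^{(l)})\|_u$ by $\sqrt v$. Also,
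\[
\hat f_l(\vs)=s_l\hat f_l(\vs^{(l)}),\qquad
\frac{\tau(\vs^{(l)})}{\tau(\vs)}=1+t_lw_lR_l\le2 .
\]
Hence $|f_l(\vs)|/u_l\le2s_l\sqrt v$, and $\sum_lb_l|f_l(\vs)|/u_l\le2v^{3/2}$.

By Lemma~\ref{lem:forest}(iii),
\[
f_e(\vs(\zeta))=(1+\zeta b_e)f_e(\vs)-\zeta\sum_lb_lf_l(\vs)\frac{H_{el}(\vs(\zeta))}{\tau(\vs(\zeta))}.
\]
Together with~\eqref{eq:H}, this gives
\begin{equation}
\label{eq:disk}
\|\vf(\vs(\zeta))\|_u\le\tfrac32\sqrt v+10v^{3/2}\le v^2\qquad(|\zeta|\le r).
\end{equation}

\emph{Step 7: Extrapolation to $\zeta=0$.}
We truncate a Taylor series inside a zero-free disk, a device familiar from Barvinok's interpolation method~\cite{barvinok}. Let $\vh(\zeta)$ be the Taylor polynomial of $\vf(\vs(\zeta))$ at $0$ of degree $D:=\lceil3\log_2v\rceil$. Cauchy's estimates and~\eqref{eq:disk} give
\begin{equation}
\label{eq:taylor}
\|\vf(\vs(\zeta))-\vh(\zeta)\|_u\le v^22^{-D}\le1/v\qquad(|\zeta|\le r/2).
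\end{equation}
By~\eqref{eq:real}, $\|\vh\|_u\le2$ on the interval $I:=[\delta,r/2]$, whose length is at least $r/4$.

Markov's inequality~\cite{borwein} states that $\max_I|h'|\le(2D^2/|I|)\max_I|h|$ for a real polynomial $h$ of degree at most $D$. It extends to complex coefficients by rotating and taking real parts. Applying it repeatedly to each coordinate gives $\|\vh^{(i)}(\delta)\|_u\le2(8D^2/r)^i$. Expanding $\vh$ about $\delta$, we find
\[
\|\vh(0)-\vh(\delta)\|_u\le2\big(\ee^{8D^2\delta/r}-1\big)=O\big(v^{-1/4}\log^{11/4}v\big),
\]
with a universal implied constant. Since $\vh(0)=\vf(\vs)$, combining this with~\eqref{eq:real} and~\eqref{eq:taylor} at $\zeta=\delta$ proves~\eqref{eq:hull}. Inequality~\eqref{eq:gap} follows with $C:=\sup_v\varepsilon(v)$.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:lower} and~\ref{prop:complex}}
\label{apdx:lower}
A DC flow has no directed cycles, so no line carries more than the total positive injection. We use this fact repeatedly.

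\begin{proof}[Proof of Proposition~\ref{prop:lower}]
(a) Start from the network of Section~\ref{sec:example} with $x\ge1$. Add $k-1$ parallel lines of weight $M$ between buses $1$ and $2$, and call them ties. Give $e$ the rating $\beta:=1/Q$ and every other line the rating $1$. The distortion is then $Q$.

Inject $\vp^0+\beta(\ve_3-\ve_4)$, and write $\vf^0+\vf^1$ for the corresponding decomposition of the flow. Thus $|f^0_l|\le1$ and $|f^1_l|\le\beta$. We let $M\to\infty$ and then $x\to\infty$. We check that, in this limit, every non-islanding $N-k$ contingency respects the ratings.

Suppose first that no tie is closed, so that at most one other line is open. Then $f^0_e=0$, and $e$ respects its rating. If $e$ is closed, $\vf^1$ tends to zero on all other lines. If $e$ is open, the two lines at bus $0$ carry $1/2$ and the other four carry $\beta/2$.

Suppose next that some tie is closed. Buses $1$ and $2$ merge in the limit. Then $\vf^0$ is confined to the ties and the lines at bus $0$, while $\vf^1$ vanishes on the lines at bus $0$. Only the ties remain to be checked. Together they carry at most $1/2+\beta$, which suffices if two or more are closed.

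If exactly one tie is closed, at most two other lines are open. When both lines at bus $0$ are closed, $\vf^0$ vanishes on the tie. Otherwise one of them is open, along with at most one further line. In that case $\vf^1$ vanishes on the tie: in the limit if $e$ is closed, and by the symmetry of buses $1$ and $2$ if $e$ is open.

Hence $\limsup\Phi_k\le1$. Now open all ties and halve the lines $(0,1)$ and $(1,3)$. This is a point of $\setS_k$. As in~\eqref{eq:example},
\[
\frac{f_e}{u_e}=\frac{x(1+50\beta)}{\beta(42+50x)}\longrightarrow1+\frac{Q}{50}.
\]

(b) Every network that follows the rule has $Q\le Q_\psi$, so Theorem~\ref{thm:flows} gives one direction. For the other, multiply all weights in Section~\ref{sec:example} by $y$, which leaves the flows unchanged. Then $\Phi_1\le1/\psi(y)$, while~\eqref{eq:example} gives
\[
\|\vf(\vs^\circ)\|_u\ge\frac{\min\{1,x\}}{92\,\psi(xy)}.
\]
The supremum of the gap is therefore at least $Q_\psi/92$.
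\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:complex}]
After a common rotation, the two arguments are $0$ and $\phi\in(0,\pi/2]$. The grounded admittance matrix of any connected network of this kind is invertible, because $\ee^{-\jj\phi/2}\mY$ has positive definite Hermitian part.

We first build a passive network with large voltage gain. That such gains can exceed one goes back to Epstein~\cite{epstein}. Start with two parallel lines, drive a current between their endpoints, and call this pair of buses port~$1$.

Given any pair $(i,j)$ with voltage difference $W\neq0$, add a bus $h$ and lines $(i,h)$ and $(h,j)$ of admittances $\eta\ee^{\jj\phi}$ and $\eta$. As $\eta\downarrow0$, the existing voltages are unchanged in the limit. The difference across $(h,j)$ tends to $\nu W$, where
\[
\nu:=\frac{\ee^{\jj\phi}}{1+\ee^{\jj\phi}},\qquad\arg\nu=\phi/2 .
\]
Choose an integer $d\geq1$ with $\Re\nu^d<0$. Perform the step $d$ times, each time on the pair formed by the newest bus and $j$. The difference between $i$ and the last bus can then be made arbitrarily close to $(1-\nu^d)W$, and $|1-\nu^d|>1$.

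Iterating gives, for any $K$, a network $\setN$ with a second pair of buses, port~$2$, whose port impedances satisfy $|Z_{21}|>K|Z_{11}|>0$. No single outage disconnects $\setN$, and $Z_{12}=Z_{21}$ because $\mY$ is symmetric.

Now replace the line $e$ of Section~\ref{sec:example} by any such network, attached at buses $3$ and $4$ and carrying no injections. In each $N-1$ contingency all of its buses have the same voltage. Thus all flows are at most $1$, and all voltage differences are at most $4$. At the point $\vs^\circ$, the attached network sees a source with open-circuit voltage $1/42$ and short-circuit current $1/50$.

For voltage differences, attach $\setN$ by port~$1$ and scale its admittances toward zero. The difference across port~$2$ eventually exceeds $K/42$ in modulus.

For flows, first place a line of admittance $x>0$ across port~$1$. It carries $xZ_{12}/(1+xZ_{11})$ times the current that enters port~$2$, and this ratio exceeds $K$ in modulus for large $x$. Attach the resulting network by port~$2$ and scale its admittances toward infinity. The flow on the added line eventually exceeds $K/50$ in modulus. Since $K$ is arbitrary, both gaps are unbounded.
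\end{proof}

\end{document}
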